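# Quantized Criticality in Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Tegmark showed that the mutual information between two symbols at distance $d$ cannot decay as a power law in a probabilistic regular grammar. They obtained power laws from a context-free model of growing depth and asked for a sharper criterion. We determine every power law that a finite context-free grammar can produce. On each residue class of $d$ modulo some integer, the sliding-window mutual information tends to a positive constant, is exponentially small, or is asymptotic to $\kappa d^{-k}$ with $k$ an odd integer at least 3. No irreducibility or aperiodicity is assumed, and the result extends to all limits of grammars with a bounded number of nonterminals. Every odd $k\ge3$ occurs, and $k=3$ for long sentences of almost every grammar. The parse trees of a grammar can carry a power law in running text exactly when their mean size is infinite.

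## I. Introduction

Critical systems have correlations that fall off as a power of distance, and the power is often insensitive to microscopic details. Approximate power laws also appear in the mutual information $I(d)$ between symbols at distance $d$ in text, music and genomes [1]. If such a sequence comes from a grammar, which powers are possible?

Lin and Tegmark [1] proved that a probabilistic regular grammar allows none. Their Theorem 3 states that some probabilistic context-free grammars (PCFGs) have $I(d)\propto d^{-k}$. In the model behind that theorem, all symbols are rewritten in lockstep for a prescribed number of generations, which then tends to infinity. For binary trees the exponent is $k=-4\log_2|\lambda_2|$, where $\lambda_2$ is the second eigenvalue of the parent-to-child transition matrix. It can therefore be any positive number. Later work on trees of fixed depth [2, 3] uses the same mechanism.

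A PCFG, however, has no generation counter. Writing the fixed-depth model as a PCFG takes new nonterminals for every level, so the construction does not say what a single finite grammar can do. Nakaishi et al. [4] found that its geometric assumptions also fail for English and Japanese treebanks.

Some special cases point to a different answer. The exponent $3/2$ is familiar from the statistics of nested base pairing [5]. Menon, Gu and Movassagh [6] found spin correlations of order $d^{-3/2}$ in the colored Motzkin chain, whose configurations form a context-free language. For general grammars, the distribution of sentence *lengths* is well understood. The Drmota–Lalley–Woods theorem gives a square-root singularity in the irreducible nonlinear case [7], and Banderier and Drmota [8] showed that reducible grammars give a family of dyadic exponents. We know of no earlier classification of the *correlations*. We will see that they are more rigid than the lengths: their exponents are exactly $k=3,5,7,\dots$.

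In Section II we show that no other exponent is possible. In Section III we realize all of these exponents, show that 3 is the typical one, and give a criterion for criticality. Section IV discusses the consequences. The appendices complete the proofs.

## II. Context-free implies odd exponents

We use Chomsky normal form, which loses no generality for the distribution of nonempty sentences [9]. A PCFG then has finitely many nonterminals, a start distribution $\pi$, and rule probabilities $p(A\to BC)$ and $p(A\to a)$, with $a$ in a finite alphabet. Unreachable nonterminals are deleted. The grammar *terminates* if its parse tree is almost surely finite. Finite mean length is understood to include termination.

Let $\#_d^{ab}(w)$ be the number of positions $i$ with $w_i=a$ and $w_{i+d}=b$. The sliding-window statistic measured in [1] can be applied to a grammar in two ways.

* **Long sentences.** Condition one sentence $w$ on its length:
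$$P_d(a,b)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\big[\#_d^{ab}(w)\,\big|\,|w|=n\big].\tag{S}$$
* **Running text.** Concatenate independent sentences of a terminating grammar into $X_1X_2\cdots$:
$$P_d(a,b)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\,\#_d^{ab}(X_1\cdots X_n).\tag{T}$$

We treat both through a wider notion. Call $(P_d)_{d\ge1}$ a **context-free pair law** if
$$P_d(a,b)=\lim_{m\to\infty}\mathbb E_m\#_d^{ab}(w)\big/\ell_m\tag{1}$$
for a sequence of PCFGs $G_m$ with a bounded number of nonterminals and finite mean lengths $\ell_m\to\infty$. The rule probabilities may depend on $m$ in any way. The fixed-depth model satisfies this definition except for the bound on the number of nonterminals.

**Proposition 1.** *For every PCFG, the sufficiently large lengths of positive probability form finitely many residue classes, along each of which (S) converges for all $d$. For every terminating PCFG, (T) converges. All these limits are context-free pair laws.*

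The proof is in Appendix C. Both marginals of $P_d$ equal the limiting letter frequency $\mu$, since the ends of a word affect at most $d$ positions each. Omitting letters of frequency zero, we set
$$I(d)=\sum_{ab}P_d(a,b)\ln\frac{P_d(a,b)}{\mu_a\mu_b}.$$

**Theorem 1.** *For every context-free pair law there is an integer $q\ge 1$ with the following property. As $d\to\infty$ in any residue class modulo $q$, the matrix $P_d$ tends to a limit $\Pi$, and either*

*(i) $P_d-\Pi=O(e^{-\gamma d})$ for some $\gamma>0$, or*

*(ii) $P_d-\Pi=(D+o(1))\,d^{-j-1/2}$ for some matrix $D\ne0$ and some integer $j\ge1$.*

*Hence, on each class, $I(d)$ tends to a positive constant, is exponentially small, or satisfies $I(d)\sim\kappa d^{-k}$ with $\kappa>0$ and $k\in\{3,5,7,\dots\}$.*

The last assertion follows from (i) and (ii). If $\Pi\ne\mu\otimes\mu$, then $I(d)$ has a positive limit. Otherwise Taylor expansion gives
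$$I(d)=\frac12\sum_{ab}\frac{(P_d(a,b)-\mu_a\mu_b)^2}{\mu_a\mu_b}+O\big(\|P_d-\mu\otimes\mu\|^3\big),\tag{2}$$
so $k=2j+1$ in case (ii). The sum in (2) is the rational mutual information of [1].

The intuition for $k=3$ is that distant letters are usually far apart in a random parse tree, and are then nearly independent. The correlation comes from rare pairs that are close in the tree but have one large subtree between them. A critical subtree has length $d$ with probability of order $d^{-3/2}$, and (2) squares this. The rest of this section gives the central calculation. Appendix B reduces the general case to it.

For vectors indexed by nonterminals, define
$$H(x,y)_A=\sum_{B,C}p(A\to BC)\,x_By_C,\qquad e^a_A=p(A\to a),\qquad e=\sum_ae^a .$$
Let $\mathbf 1$ be the all-ones vector. The mean offspring matrix is given by $Mx=H(x,\mathbf 1)+H(\mathbf 1,x)$. We write $\operatorname{sr}$ for spectral radius.

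Let $F_A(z)$ be the generating function of the length of a word derived from $A$. Let the coefficient of $z^i$ in $L_A^b(z)$ be the probability that this word has an $(i+1)$th letter and that it is $b$. Define $R_A^a(z)$ in the same way, counting from the right. Conditioning on the first rule gives
$$\begin{aligned}F&=ze+H(F,F),\\ L^b&=e^b+H(L^b,\mathbf 1)+H(F,L^b),\\ R^a&=e^a+H(\mathbf 1,R^a)+H(R^a,F).\end{aligned}\tag{3}$$

Suppose the mean length $\ell$ is finite, and let $\nu_A$ be the expected number of nodes labeled $A$, divided by $\ell$. Each pair of letters has a lowest common ancestor, whose two subtrees are independent given the rule used there. With $P_d=\mathbb E\#_d/\ell$, this gives
$$\widehat P_{ab}(z):=\sum_{d\ge1}P_d(a,b)z^{d-1}=Q(R^a,L^b),\qquad Q(x,y):=\nu\cdot H(x,y).\tag{4}$$
Appendix B shows that (4) survives the limit (1), and that the limiting $\nu$ satisfies $\nu M=\nu$.

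The important case is a **branching phase**. Here the nonterminals split into a set $K$ and a possibly empty set of *light* symbols, with two properties:

* $M_{KK}$ is irreducible with spectral radius 1, and some rule $A\to BC$ of positive probability has $A,B,C\in K$.
* Light symbols produce only light symbols, and their block of $M$ has spectral radius below 1.

Such a grammar terminates, by the extinction theorem for multitype branching processes [10, Theorem II.10.1].

**Lemma 1.** *In a branching phase, let $\nu M=\nu$, $\nu\cdot e=1$ and $\mu_a=\nu\cdot e^a$. Put $s=\sqrt{1-z}$. Then, near $z=1$,*
$$Q(R^a,L^b)=\frac{\mu_a\mu_b}{1-z}+h_{ab}(s),\qquad h_{ab}\text{ analytic at }s=0.\tag{5}$$

The point is the absence of a $1/s$ term, which would produce correlations of order $d^{-1/2}$.

*Proof.* With $\delta=\mathbf 1-F$, equations (3) become
$$\begin{aligned}(1-M)\delta&=s^2e-H(\delta,\delta),\\ (1-M)L^b&=e^b-H(\delta,L^b),\\ (1-M)R^a&=e^a-H(R^a,\delta).\end{aligned}\tag{6}$$
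Multiplying by $\nu$ gives three sum rules:
$$Q(\delta,\delta)=s^2,\qquad Q(\delta,L^b)=\mu_b,\qquad Q(R^a,\delta)=\mu_a.\tag{7}$$

We first recover the square-root singularity of Drmota, Lalley and Woods. The eigenvalue 1 of $M$ is algebraically simple. Its right eigenvector $v$ is positive on $K$ and zero elsewhere, and $Q(v,v)>0$. Substituting $\delta=s(\alpha v+sy)$ with $\nu\cdot y=0$ into (6) gives
$$(1-M)y=e-H(\alpha v+sy,\alpha v+sy).$$
At $s=0$ this has a solution $(\alpha_0,y_0)$ with $\alpha_0=Q(v,v)^{-1/2}$, because the range of $1-M$ is the kernel of $\nu$. The linearization
$$(\dot\alpha,\dot y)\mapsto(1-M)\dot y+2\alpha_0\dot\alpha H(v,v)$$
is invertible: on its kernel, applying $\nu$ gives $\dot\alpha=0$, and then $\dot y=0$. The implicit function theorem yields a solution analytic in $s$.

On light symbols $y_0$ is the vector of mean lengths, so this solution has $0<\delta<1$ for small $s>0$. It is therefore the true $\delta$. Indeed, termination implies that the iterates of $x\mapsto ze+H(x,x)$ converge to $F(z)$ from every point of the unit cube, so the fixed point there is unique.

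Next consider the matrix $x\mapsto(1-M)x+H(x,\delta)$. By first-order perturbation theory, its eigenvalue near zero is
$$\alpha_0\,s\,Q(v,v)/(\nu\cdot v)+O(s^2).$$
Its determinant thus has a simple zero, and $R^a$ has at most a simple pole at $s=0$. By (6) the residue is a multiple of $v$, and by (7) it equals $\mu_a\alpha_0v$. Hence $R^a-\mu_a\delta/s^2$ is analytic at $s=0$. The same argument applies to $L^b-\mu_b\delta/s^2$. Finally, (7) gives
$$Q\Big(R^a-\frac{\mu_a\delta}{s^2},\,L^b-\frac{\mu_b\delta}{s^2}\Big)=Q(R^a,L^b)-\frac{\mu_a\mu_b}{s^2}.\qquad\blacksquare$$

The pole in (5) contributes a constant to $P_d$. If $s^{2j-1}$ is the first odd power in $h$, it contributes a term of order $d^{-j-1/2}$.

## III. Power laws from a single finite grammar

### A. A solvable model

We take the binary model of [1] and let each node decide for itself when to stop. A nonterminal is a list of spins $\sigma\in\{\pm1\}^u$, and the root is uniform.

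* With probability $1/2$, a node has two children. Independently for each child and each $i$, spin $i$ is copied with probability $(1+\lambda_i)/2$ and flipped otherwise. Here $|\lambda_i|<1$.
* With probability $1/2$, it writes one letter, choosing $\sigma_i$ with probability $\theta_i$.

Call a grammar *full* if all binary rules have positive probability and every nonterminal has a terminal rule of positive probability. This model is full and has $F_\sigma=1-s$. By Appendix C, both (S) and (T) are given by (4), with $\nu$ uniform of total mass 2.

By symmetry, $P_d(a,b)=(1+ab\,c(d))/4$, where $c(d)$ is the spin correlation. Equations (3) are solved by
$$\sum_bbL^b_\sigma=\sum_aaR^a_\sigma=\sum_i\frac{\theta_i\sigma_i}{2-2\lambda_i+\lambda_is}.$$
Putting $x_i=\lambda_i/(2-2\lambda_i)$, we obtain from (4) the exact formula
$$\sum_{d\ge1}c(d)z^{d-1}=\sum_{i=1}^u\frac{\theta_i^2x_i^2}{\big(1+x_i\sqrt{1-z}\big)^2}.\tag{8}$$
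Its only singularity in the closed unit disk is $z=1$. For $u=1$ and $\lambda\ne0$,
$$c(d)\sim\frac{x^3}{\sqrt\pi}\,d^{-3/2},\qquad I(d)\sim\frac{x^6}{2\pi}\,d^{-3}.\tag{9}$$
For example, the copying probability $0.9$ simulated in [1] gives $k\approx1.29$ at fixed depth. With random stopping it gives $I(d)\sim32/(\pi d^3)$.

To obtain larger exponents we cancel the leading terms. The coefficient of $s^{2j-1}$ in (8) is $-2j\sum_i\theta_i^2x_i^{2j+1}$. Choose distinct $y_1,\dots,y_u\in(0,1/16)$ and set
$$g_i=\prod_{l\ne i}(y_i-y_l)^{-1},\qquad x_i=\operatorname{sign}(g_i)\sqrt{y_i},\qquad\theta_i\propto(g_i/x_i^3)^{1/2}.$$
Then $\lambda_i=2x_i/(1+2x_i)$ lies in $(-1,1)$. The coefficient of $s^{2j-1}$ is a nonzero multiple of $\sum_ig_iy_i^{j-1}$. By Lagrange interpolation, this sum is 0 for $j<u$ and 1 for $j=u$. Together with (2), this proves that the list in Theorem 1 is exact.

**Theorem 2.** *For every odd $k=2u+1\ge3$ there is a terminating PCFG over a two-letter alphabet for which (S) and (T) coincide and $I(d)\sim\kappa d^{-k}$, with $\kappa>0$, as $d\to\infty$ through all integers.*

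### B. Further generalization: typical grammars

The exponents above 3 required tuning. The exponent 3 does not.

**Theorem 3.** *Fix at least two nonterminals and at least two letters. For Lebesgue-almost every choice of rule probabilities, the limit (S) exists along all lengths and $I(d)\sim\kappa d^{-3}$ with $\kappa>0$.*

The reason is that the amplitude $h'(0)$ is an analytic function of the rule probabilities, and (9) shows that it is not identically zero. The proof is in Appendix D.1.

### C. Further generalization: which trees can carry a power law?

A poor choice of labels can hide any tree. For instance, $S\to SS\mid a\mid b$ writes independent letters. To test the trees themselves, we attach spins to them. Given a grammar $G$ and $0<\lambda<1$, let $G^\lambda$ be the PCFG that grows a parse tree of $G$ and gives its root a uniform spin. Each child independently copies its parent's spin with probability $(1+\lambda)/2$ and flips it otherwise. Each leaf writes its spin.

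A nonterminal $A$ is *expansive* if it can derive a string containing two copies of $A$. Regular and linear grammars have no such symbol, and neither do their usual Chomsky normal forms.

**Theorem 4.**

*(a) If $G$ has no expansive nonterminal, then alternative (i) of Theorem 1 holds on every class, for both (S) and (T).*

*(b) Let $G$ terminate. If its mean length is finite, then (i) holds on every class for the running text of $G$ and of $G^\lambda$. If its mean length is infinite, then the running text of $G^\lambda$ has $I(d)\to0$, and $I(d)\sim\kappa d^{-3}$ with $\kappa>0$ on at least one class.*

*(c) A set of rules without useless symbols admits positive probabilities that terminate with infinite mean length if and only if it has an expansive nonterminal.*

Part (a) extends the exclusion of power laws in [1] beyond regular grammars. Parts (b) and (c) show that no weaker condition on the shapes of the trees would suffice. The proof is in Appendix D.2.

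## IV. Discussion

We can now answer three questions raised by [1].

1. *Where does criticality begin among formal grammars?* It begins with expansive nonterminals. Center-embedding alone, as in palindromes, gives no power law.
2. *Can a finite PCFG have the slow decay measured in text?* Not asymptotically. If $I(d)\to0$, then $I(d)=O(d^{-3})$, whereas an exponent near $0.11$ has been reported for a large English corpus [11].
3. *Why does the fixed-depth model have a tunable exponent?* Its number of nonterminals grows with its depth. By Theorem 1, this growth is unavoidable for every $k\notin\{3,5,7,\dots\}$, however the probabilities are tuned.

Our results concern position-averaged statistics as $d\to\infty$. They do not rule out approximate power laws over a finite range. They also do not cover pairs pinned near the ends of a sentence, or pairs conditioned to lie in one unusually long sentence of a grammar with finite mean length. A natural next problem is to find how many nonterminals are needed to imitate a forbidden exponent up to a given distance.

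## Appendix A: Properties of the generating functions

We use the following standard form of singularity analysis [7, Sections VI.3 and VII.7].

**Transfer.** Let $f(z)=\sum f_nz^n$ be algebraic and convergent for $|z|<\rho$. Suppose its singularities on $|z|=\rho$ lie among the points $\rho\omega$ with $\omega^q=1$. Then each section $\sum_if_{qi+r}\rho^{qi+r}x^i$ is algebraic, and $x=1$ is its only possible singularity in the closed unit disk. Let $c(1-x)^\beta$ be the first term of its Puiseux expansion with $\beta\notin\{0,1,2,\dots\}$. Then its coefficients are asymptotic to $c\,i^{-\beta-1}/\Gamma(-\beta)$. If there is no such term, they decay exponentially.

The next two lemmas are known in substance. The first is Wielandt's argument [12], and the second belongs to the theory in [8]. We include proofs of the forms we need.

**Lemma A1.** *Let $J(z)$ be an irreducible, nonconstant matrix of power series with nonnegative coefficients. Suppose $J(1)$ is finite and $\operatorname{sr}J(1)\le1$. If $|\omega|=1$ and $1-J(\omega)$ is singular, then $\omega$ is a root of unity. If moreover $z^1$ occurs in a diagonal entry, then $\omega=1$.*

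*Proof.* Let $J(\omega)x=x\ne0$, so that $|x|\le J(1)|x|$. Pairing with the positive left Perron vector forces equality, and then $|x|>0$ by irreducibility. Equality in the triangle inequality gives $\omega^nx_B/|x_B|=x_A/|x_A|$ whenever $z^n$ occurs in $J_{AB}$. Multiply these relations around a cycle of positive total degree. ∎

A *weighted grammar* has arbitrary nonnegative rule weights and start weights. Its length series solve $F=te+H(F,F)$. They are algebraic and analytic at 0, since this polynomial system is nonsingular at the origin.

**Lemma A2.** *If a length series $F_A$ of a weighted grammar converges for $|t|<\rho$, then it is analytic at $\rho\omega$ whenever $|\omega|=1$ and $\omega$ is not a root of unity.*

*Proof.* Delete the symbols with $F_B=0$. The series of all descendants of $A$ converge for $|t|<\rho$. We induct over the strongly connected components, from the bottom up. Let $K$ be the component of $A$, and let $J(t)$ be the $K$-block of $x\mapsto H(x,F)+H(F,x)$.

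If $J=0$, then $F_A$ is a polynomial in $t$ and lower series, and we are done. Otherwise $J$ is irreducible and nonconstant. For $0<t<\rho$ we have $F_K'\ge JF_K'$ and $F'_K>0$, so $\operatorname{sr}J(t)\le1$. Every nonzero entry is increasing and lies on a cycle whose product is at most 1. Hence $J(\rho)$ is finite, and Lemma A1 shows that $1-J(\rho\omega)$ is invertible.

If no rule has all three symbols in $K$, then $F_K=(1-J)^{-1}b$, where $J$ and $b$ are polynomials in $t$ and lower series. This is analytic at $\rho\omega$. Otherwise some $F_C$ with $C\in K$ occurs in $J$. Then $F_C(\rho)$ is finite, and so is $F_B(\rho)$ for every descendant $B$ of $C$. Thus $F_K$ is continuous on the closed disk, and the implicit function theorem continues it through $\rho\omega$. ∎

## Appendix B: General proof of Theorem 1

### 1. The reducible case

A tree with $n$ letters has $2n-1$ nonterminal nodes, so the vectors $\nu_m$ of the grammars in (1) have total mass $2-1/\ell_m$. Pass to a subsequence with a common set of nonterminals along which $p_m\to p$ and $\nu_m\to\nu$. Counting nodes by their parents gives $\nu_m=\pi_m/\ell_m+\nu_mM_m$, and therefore
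$$\nu M=\nu.$$
This is the balance relation for fringe distributions of random trees [13, 14].

The support of $\nu$ is closed under the rules of $p$. For each strongly connected component $K$ of the support,
$$\nu_K=\nu_KM_{KK}+(\text{inflow from other components}).$$
Pairing with the right Perron vector shows that $\operatorname{sr}M_{KK}=1$ if the inflow is zero, and $\operatorname{sr}M_{KK}<1$ otherwise. Call the components of the first kind *sources*, and call all other symbols in the support *light*.

No source can be entered from another symbol of the support. In particular, one critical component never lies above another. Such stacking is what produces the dyadic exponents in [8], and this is why they do not appear here.

Light symbols form a subcritical branching process with bounded offspring. Their lengths have exponential tails, so their series $F,L,R$ are analytic in a disk of radius greater than 1.

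A source $K$, together with the light symbols, is a branching phase if some rule has all three symbols in $K$. Otherwise the row sums of $M_{KK}$ are at most 1. Since $\operatorname{sr}M_{KK}=1$, they all equal 1, so every rule from $K$ has exactly one child in $K$. We call such a source a *chain*. A chain never terminates.

Solving $\nu M=\nu$ on the light symbols gives $\nu=\sum_K\nu^K$. Here each $\nu^K$ is nonnegative, satisfies $\nu^KM=\nu^K$, and is supported on the source $K$ and the light symbols.

### 2. Passing to the limit

For a grammar that need not terminate, we read (3) as follows. The series $F$ counts finite trees. The coefficient of $z^i$ in $L^b_A$ is the probability that the leftmost derivation from $A$ writes an $(i+1)$th letter after finitely many steps, and that this letter is $b$. For $R^a_A$ we use the rightmost derivation. Equations (3) remain valid.

Suppose that, under $p$, the leftmost derivation from $C$ almost surely either stops or writes infinitely many letters. Then each coefficient of $L_C^b$ is continuous in the rule probabilities at $p$. Indeed, the event is decided within a fixed number of steps up to arbitrarily small probability, and the law of those steps is polynomial in the rule probabilities.

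This condition holds for light symbols and for symbols of branching phases. It also holds in a chain $K$ if some rule from $K$ has its right child in $K$. That rule is then used infinitely often, and each use writes a nonempty finite word on the left. Hence the condition holds for $C$ whenever $\nu_Ap(A\to BC)>0$. The mirror statement holds for $R_B^a$.

Each coefficient of (4) is a finite sum of terms $\nu_Ap(A\to BC)$ times a product of two probabilities. Terms whose prefactor tends to zero disappear, and all others converge. Thus (4) holds for the limit law, and $\widehat P$ is the sum of the contributions of the $\nu^K$.

**Lemma B.** *For every context-free pair law, $\widehat P$ is algebraic and its singularities on the unit circle are roots of unity. Near $z=1$,*
$$\widehat P(z)=\frac{\mathrm{const}}{1-z}+h(\sqrt{1-z}),\qquad h\text{ analytic at }0.\tag{10}$$
*If there is no branching phase, then $\widehat P$ is meromorphic in a disk of radius greater than 1.*

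*Proof.* Lemma A2 applies to $F$. On light symbols, (3) is an invertible linear system for $L^b$, so these coordinates are algebraic.

On a source $K$, the series $L_K^b$ enters (4) only if some rule from $K$ has its right child in $K$. In that case the $K$-block $J(z)$ of $x\mapsto H(x,\mathbf 1)+H(F,x)$ is irreducible and nonconstant, with $J(1)=M_{KK}$. By Lemma A1, $1-J(\omega)$ is invertible on the unit circle away from roots of unity. Solving (3) shows that $L_K^b$ is algebraic and analytic at those points. The same holds for $R^a$, which proves the first assertion.

A branching phase contributes a term of the form (10), by Lemma 1 applied to a multiple of $\nu^K$. In a chain $F_K=0$, so its contribution is a rational function of light series. It is therefore meromorphic in a larger disk. Its poles on the unit circle are simple, because its coefficients lie in $[0,1]$. ∎

### 3. The periodic case

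We still have to control the other roots of unity. We move them to $z=1$ by making the grammar print positions. Choose $q$ so that every singularity of $\widehat P$ on the unit circle is a $q$th root of unity.

We use the triple construction of Bar-Hillel, Perles and Shamir [15]. In $G_m$, let $\phi_A(l)$ be the probability that a word derived from $A$ has length $l$ modulo $q$. Introduce nonterminals $(A,i,j)$ for $i,j\in\mathbb Z_q$ with $\phi_A(j-i)>0$. Give $(A,0,j)$ the start probability $\pi_A\phi_A(j)$, and use the rules
$$\begin{aligned}(A,i,j)&\to(B,i,l)(C,l,j)&&\text{with probability }\ p_m(A\to BC)\frac{\phi_B(l-i)\,\phi_C(j-l)}{\phi_A(j-i)},\\ (A,j-1,j)&\to(a,j)&&\text{with probability }\ \frac{p_m(A\to a)}{\phi_A(1)}.\end{aligned}$$
This PCFG generates the sentences of $G_m$ with each letter tagged by its position modulo $q$. Its number of nonterminals is still bounded in $m$. A diagonal subsequence therefore defines a context-free pair law $P'$, and
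$$P_d(a,b)\,[d\equiv r\bmod q]=\sum_{i\in\mathbb Z_q}P'_d\big((a,i),(b,i+r)\big).$$

Lemma B applied to $P'$ shows that $\sum_{d\equiv r}P_dz^{d-1}$ has the form (10) near $z=1$. For $1\le r\le q$, write this series as $z^{r-1}g(x)$ with $x=z^q$. The ratio $(1-x)/(1-z)$ is analytic and nonzero at $x=1$, so
$$g(x)=\frac{\Pi}{1-x}+\tilde h(\sqrt{1-x}),\qquad\tilde h\text{ analytic at }0.$$
By the choice of $q$, the algebraic function $g$ has no other singularity in the closed unit disk. Apply transfer to $g-\Pi/(1-x)$. If $\tilde h$ is even, we obtain (i). If its first odd term has degree $2j-1$, we obtain (ii). This proves Theorem 1. ∎

If there is no branching phase, then $g$ is meromorphic at 1, and (i) holds on every class.

## Appendix C: Existence of the limits

### 1. Long sentences

We allow any weighted grammar. Let $W(w)$ be the total weight of a word, and put
$$Z(t)=\sum_wW(w)t^{|w|},\qquad V(t)=\sum_wW(w)\,\#_d^{ab}(w)\,t^{|w|}.$$
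We must study the ratio of coefficients $V_n/(nZ_n)\in[0,1]$. We may restrict a weighted grammar to a residue class of lengths by tagging each nonterminal with the residue of its length. If the original grammar has no expansive symbol, neither does the restriction.

*Step 1: the denominator.* There are finitely many residue classes covering the integers, on each of which $Z_n$ is eventually zero or $Z_n\sim c\rho^{-n}n^\beta$ with $c>0$. This is part of the result of [8], and it follows quickly from Appendix A.

If $Z$ is not a polynomial, it has a finite radius of convergence $\rho$. By Lemma A2 and transfer, on each class of some modulus, $Z_n\rho^n$ is either asymptotic to $cn^\beta$ or exponentially small. In the second case, restrict to that class and repeat. The radius strictly increases each time. Every restriction is a linear combination of rotations $Z(\omega t)$, so each finite radius is the modulus of one of the finitely many singular points of the algebraic function $Z$. The procedure therefore stops. From now on we restrict to a class on which $Z_n\sim c\rho^{-n}n^\beta$.

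*Step 2: one modulus for all $d$.* Put $J_1x=H(x,F)$, $J_2x=H(F,x)$ and $J=J_1+J_2$, and write $F=\sum_lf_lt^l$. Let $\mathsf L_j(t)$ count, by length, the trees whose $(j+1)$th letter is $b$. Then
$$\mathsf L_j=(1-J_1)^{-1}\Big(te^b\,[j=0]+\sum_{l=1}^jH(f_lt^l,\mathsf L_{j-l})\Big).$$
The mirror series $\mathsf R_i$ for the letter $a$ satisfies the analogous equation with $J_2$. Decomposing at the lowest common ancestor gives
$$V=\pi\cdot(1-J)^{-1}\sum_{i+j=d-1}H(\mathsf R_i,\mathsf L_j).$$
Thus $V$ is a polynomial with nonnegative coefficients in $t$ and a finite list of series that does not depend on $d$. The list consists of the $F_A$ and the entries of $Y=(1-J_*)^{-1}-1$ for $J_*\in\{J,J_1,J_2\}$.

Each series in the list is a length series of a weighted grammar. To see this for $Y$, write $Y=J_*+J_*Y$ and substitute $F=te+H(F,F)$ in the first term.

Since $V_n\le nZ_n$, every series occurring in a nonzero monomial of $V$ converges for $|t|<\rho$. Lemma A2 now gives a single $q$ such that, for all $a,b,d$, the singularities of $V$ on $|t|=\rho$ lie at $\rho$ times $q$th roots of unity. By transfer, on each class modulo $q$, the sequence $V_n\rho^n$ is exponentially small or asymptotic to a multiple of a power of $n$. The bounded ratio $V_n/(nZ_n)$ therefore converges there. Restrict once more to such a class, and call the limit $P_d(a,b)$.

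*Step 3: the approximating grammars.* Delete useless symbols. For $0<t<\rho$, define the Boltzmann grammar $G_t$ [16, 17] by
$$p_t(A\to BC)=p(A\to BC)\frac{F_B(t)F_C(t)}{F_A(t)},\qquad p_t(A\to a)=\frac{t\,p(A\to a)}{F_A(t)},\tag{11}$$
with start probabilities $\pi_AF_A(t)/Z(t)$. It generates $w$ with probability $W(w)t^{|w|}/Z(t)$, and its mean length is $\ell_t=tZ'(t)/Z(t)$.

We claim that $Z'(\rho)=\infty$. Otherwise every $F_A'(\rho)$ is finite, and $F'=e+JF'$ gives $\sum_iJ(\rho)^ie<\infty$. Some partial sum of this series is a strictly positive vector, because every symbol derives a word. Hence $\operatorname{sr}J(\rho)<1$. The implicit function theorem then makes $Z$ analytic at $\rho$, contradicting Pringsheim's theorem.

It follows that $\ell_t\to\infty$ as $t\uparrow\rho$. This is immediate if $Z(\rho)<\infty$, and otherwise the probability of each fixed length tends to zero. Finally,
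$$\mathbb E_t\#_d^{ab}/\ell_t=V(t)/\big(tZ'(t)\big)$$
is an average of the ratios $V_n/(nZ_n)$ with weights $nZ_nt^n$. The total weight diverges, so the average tends to $P_d(a,b)$. This proves (1).

*Full grammars.* For a full grammar, $z^1$ occurs on the diagonal of every matrix to which Lemma A1 was applied. No restriction to residue classes is then needed. The proof of Lemma A2 gives $F(\rho)<\infty$, so $G_t$ tends to a full grammar $G_\rho$. By Appendix B this is a single branching phase, and $\widehat P$ is given by (4) and (5), with $z=1$ its only singularity on the unit circle. If the original full grammar has $\operatorname{sr}M=1$, it terminates with infinite mean length. In that case $\rho=1$ and $G_\rho=G$.

### 2. Running text

Let $G$ terminate. Following the computation of prefix probabilities by Jelinek and Lafferty [18], add a start symbol $T$ and a symbol $A^\circ$ for each $A$, with these weighted rules:

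| Rule | Weight |
|---|---|
| $T\to AT$ and $T\to A^\circ$ | $\pi_A$ each |
| $A^\circ\to BC^\circ$ | $p(A\to BC)$ |
| $A^\circ\to B^\circ$ | $\sum_Cp(A\to BC)$ |
| $A^\circ\to a$ | $p(A\to a)$ |

A derivation of length $n$ is the parse forest of the text cut at letter $n$, and its weight is the probability of that cut forest. So $W(w)=\Pr(X_1\cdots X_{|w|}=w)$ and $Z_n=1$. Chains of unary rules have finite total weight, since the leftmost path of a parse tree is almost surely finite. Contracting them gives a weighted grammar in normal form. No new symbol is expansive.

Step 2 shows that (T) converges along residue classes. The expected count changes by at most 1 from $n$ to $n+1$, so the limits agree. Step 3 now applies without restriction, with $\rho=1$. This completes the proof of Proposition 1. ∎

We record more about the limit $t\uparrow1$. The grammar $G_t$ generates the text cut at an independent geometric position of mean $1/(1-t)$. On the old symbols its rule probabilities tend to those of $G$, because $F(t)\to\mathbf 1$.

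**Lemma C.** *If $G$ has infinite mean length, then $\nu$ is supported on the old symbols and every source belongs to a branching phase. If $G$ has finite mean length, there is no branching phase.*

*Proof.* After contraction, a derivation of length $n$ has one $T$-node for each sentence begun. It has one node of type $A^\circ$ for each right child on the path to letter $n$.

If the mean length is infinite, the expected number of $T$-nodes is $o(n)$, by the elementary renewal theorem. For each $j<n$, at most one right child starts at position $j+1$. Given the leftmost derivation up to letter $j$, its subtree is a fresh tree of $G$. The expected number of nodes of type $A^\circ$ is therefore at most
$$\sum_{j<n}\max_C\Pr\nolimits_C(|w|\ge n-j)=o(n).$$
So $\nu$ vanishes on the new symbols. The old symbols terminate, and hence contain no chain.

For the second assertion, a branching phase must have an expansive source, so its source consists of old symbols. That source is a component of $G$ with spectral radius 1, which makes the mean length infinite. ∎

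## Appendix D: Proofs of Theorems 3 and 4

### 1. Typical grammars

It suffices to consider the connected open set of parameters where every rule probability is positive. These grammars are full. By Appendix C.1, transfer and (2), we have $I(d)\sim\kappa d^{-3}$ whenever the matrix $h'(0)$ in (5), computed for $G_\rho$, is nonzero.

We show that $h'(0)$ is real-analytic in the parameters. The pair $(\rho,\tau)$ with $\tau=F(\rho)$ solves
$$\tau=\rho e+H(\tau,\tau),\qquad\operatorname{sr}J_\tau=1,\qquad\text{where }J_\tau x=H(x,\tau)+H(\tau,x).$$
This system is nonsingular. Its first linearized equation is $(1-J_\tau)\dot\tau=\dot\rho\,e$. The left Perron vector gives $\dot\rho=0$, so $\dot\tau$ is a multiple of the positive right Perron vector. The derivative of $\operatorname{sr}J_\tau$ in that direction is positive, so $\dot\tau=0$.

The solution therefore continues analytically to nearby parameters. Through (11), it defines a full grammar with $\operatorname{sr}M=1$ and the same law conditioned on length, so it can be used to compute (S). In the proof of Lemma 1, the Perron vectors and the implicit solution $\delta$ depend analytically on the parameters. The determinant there is $s$ times a nonvanishing analytic function. Hence $sR^a$ and $sL^b$ are jointly analytic in $s$ and the parameters, and $h'(0)$ is analytic as claimed.

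It remains to find one point where $h'(0)\neq0$. Take the model (9) and flip each written letter with probability $1/4$, which multiplies $c(d)$ by $1/4$. Split one nonterminal and one letter into randomly chosen copies until the required numbers are reached. All rule probabilities are now positive, and $h'(0)\ne0$. A nonzero real-analytic function on a connected open set vanishes only on a null set. ∎

### 2. The criterion

*(a)* The approximating grammars of Appendix C have no expansive symbol. Their limit therefore has no branching phase, and Appendix B gives (i).

*(b)* The grammars $G$ and $G^\lambda$ have the same length distribution. If the mean is finite, apply Lemma C and Appendix B.

Suppose the mean is infinite. By Lemma C, the running text of $G^\lambda$ satisfies (4) with the rules of $G^\lambda$, and it has a branching phase. Let $\bar\nu_A$ be the sum of its $\nu$ over the two spins. In what follows, $e,H,F,M$ refer to $G$.

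We have $\sum_bbL^b_{(A,\sigma)}=\sigma\Lambda_A$. The coefficient of $z^i$ in $\Lambda_A$ is the expectation of $\lambda$ raised to the depth of leaf $i+1$, with value zero if that leaf is absent. So $\Lambda_A$ is nonzero, has nonnegative coefficients, and satisfies
$$\Lambda=e+\lambda H(\Lambda,\mathbf 1)+\lambda H(F,\Lambda).\tag{12}$$
Let $\Lambda^*$ be its mirror image. Then $P_d(a,b)=(1+ab\,c(d))/4$, with
$$\sum_dc(d)z^{d-1}=\lambda^2\,\bar\nu\cdot H(\Lambda^*,\Lambda).\tag{13}$$
Termination implies $\operatorname{sr}M\le1$, so $\Lambda(1)=\Lambda^*(1)=\sum_i\lambda^iM^ie$ is finite. Hence $c(d)\ge0$ is summable, and $I(d)\to0$.

The branching phase supplies a rule $A\to BC$ with $\bar\nu_A>0$ and $F_B'(1)=\infty$, such that $A$ is a descendant of $C$. Equation (12) gives $\Lambda_A'(1)=\infty$. It also passes this property from any child to its parent, so $\Lambda_C'(1)=\infty$. By (13), $\sum_dd\,c(d)=\infty$.

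If no class had $j=1$ in Theorem 1, we would have $c(d)=O(d^{-5/2})$, and this sum would converge. So $k=3$ on some class.

*(c)* If the grammar terminates with infinite mean length, Lemma C gives a branching phase, and hence an expansive symbol.

Conversely, let $K$ be the component of an expansive symbol, so that some rule has all three symbols in $K$. We compare two assignments of probabilities.

* For each $A$, put all the probability on the first rule of a parse tree of minimal height. Then $M$ is nilpotent.
* For each $A\in K$, spread the probability over all rules with a child in $K$. Then $M_{KK}$ is irreducible, all its row sums are at least 1, and one exceeds 1. So $\operatorname{sr}M>1$.

Perturb both assignments so that every rule has positive probability. On the segment between them there is a point with $\operatorname{sr}M=1$. At that point there is no chain, since every symbol derives a word with positive probability. The grammar therefore terminates [10, Theorem II.10.1]. Its mean length is infinite, because $\sum_iM^i$ diverges and all symbols are reachable. ∎
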